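# Maximum Likelihood for Linear Additive Markov Processes Is Hard Already at Order Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A second-order linear additive Markov process (LAMP) has one parameter more than a first-order Markov process. Kumar, Raghu, Sarlós and Tomkins asked whether it too can be estimated in closed form. We show that maximizing its likelihood is NP-hard, that the optimal weights need not be expressible by radicals, and that a sequence of length $\mathrm{poly}(n)$ can have exactly $2^n$ optimal weight vectors.

For every fixed order $k\ge2$, a grid search over $O(\epsilon^{-(k-1)/2})$ weight vectors minimizes perplexity within a factor $1+\epsilon$. Under the Strong Exponential Time Hypothesis (SETH), no algorithm polynomial in the sequence length improves this exponent.

When the order is part of the input, approximating the best perplexity within any constant factor is NP-hard. All our lower bounds concern worst-case sequences whose state space grows with the input.

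## 1 Introduction

A first-order Markov process is fitted by counting transitions. The LAMP model of Kumar et al. [8] adds memory at very little cost in parameters: it draws a lag $i$ from a distribution $w$ on $\{1,\dots,k\}$, and applies one transition matrix $P$ to the state seen $i$ steps ago.

The log likelihood is concave in $w$ and in $P$ separately, and Kumar et al. fit the model by alternating between the two. They ask for provably good estimation algorithms, and in particular for a closed form when $k=2$. We determine how much can be expected from maximum likelihood, the criterion they use.

**Basic intuition.** A single weight has many digits, and these can spell out a truth assignment. Because the same matrix serves every lag, the data can force one deviation in $P$ to be $w_2/w_1$ times another. The row sums of $P$ supply addition, and nonnegativity supplies inequalities. These operations suffice to read the digits and check the assignment.

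**An overview of the construction.** Our main tool turns any integer system of linear inequalities, with coefficients affine in the ratios $w_i/w_1$, into one explicit sequence (Theorem 2). The likelihood reaches a known ceiling exactly at those $w$, in a fixed small box, where the system is feasible. The main obstacle is that every window of a sequence contributes to the likelihood, including windows that straddle two gadgets. We compute this contribution exactly and cancel it.

**The optimal weights.** For each fixed $k\ge2$, every nonempty subset of the box defined by integer polynomial inequalities $f\ge0$, and every finite union of such sets, is the set of optimal weights of some sequence (Theorem 3). So there is no formula in radicals. It is also NP-hard to locate an optimal weight vector to a small constant accuracy (Theorem 9). So, unless P = NP, there is no efficiently evaluable formula of any kind.

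**Approximate learning.** For fixed $k$, grid search has accuracy exponent $(k-1)/2$, and this is optimal under SETH (Theorems 10 and 11). For $k$ given in the input, it is NP-hard to tell whether LAMP improves on first-order perplexity by an arbitrarily large constant factor or hardly at all (Theorem 12).

## 2 Related Work

The transition rule of LAMP is that of Raftery's mixture transition distribution model [12] with nonnegative weights. Berchtold and Raftery [3] survey its numerical estimation. The lack of a closed form is commonly given as the reason for using iterative methods [4, 9], but we know of no earlier hardness theorem for this likelihood.

The closest work is that of Sturmfels [15]. For two states he showed that the likelihood has at most two local maxima on the model, and that two can occur. He computed algebraic degree 9 for a two-state example and asked what happens with more states. Theorems 3 and 9 show how different the picture becomes when the state space grows. Tank, Fox and Shojaie [16] showed that estimation is a convex problem when each mixture component has its own matrix. Hardness results for probabilistic automata [1] involve hidden states with their own dynamics, whereas the lags of LAMP are drawn independently.

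Pardalos and Vavasis [11] and Matsui [10] proved that one nonconvex direction can make optimization NP-hard. We borrow their idea of packing a Boolean vector into one real number, and we use product variables in the style of Sherali and Adams [14]. Our grid search is an analogue of Vavasis's scheme for indefinite quadratic programs [17], analyzed through the usual EM inequality. Section 6 uses Label Cover [2, 13] with Khot's smoothness property [7].

## 3 The Likelihood of LAMP

### 3.1 Background

The input is a sequence $X=x_0\dots x_T$, written out in full. Its symbols are the states. Following [8], a distribution $w$ on $\{1,\dots,k\}$ and a stochastic matrix $P$ give position $t$ the probability
$$p_t=\sum_{i=1}^k w_i\,P(x_{\max\{0,t-i\}},x_t).$$
Define
$$L_X(w,P)=\sum_{t=1}^T\log p_t,\qquad F_X(w)=\max_P L_X(w,P).$$
The maximizers of $F_X$ are the *optimal weights*. The perplexity of a model is $e^{-L_X/T}$, and $\mathrm{PP}_k(X)$ is its minimum over LAMPs of order $k$.

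For fixed $w$, the function $L_X$ is concave in $P$. Hence a matrix with finite log likelihood is optimal if and only if it satisfies the *KKT condition*: in each row, the partial derivative of $L_X$ takes its largest value at every positive entry.

Until Section 6, the order $k\ge2$ is fixed and implied constants may depend on it. We write $r_i=w_i/w_1$ for $2\le i\le k$.

### 3.2 Pencils

**Definition 1 (Pencil).** A *pencil* is a system of inequalities in unknowns $z_1,\dots,z_m\in[0,1]$. Each inequality says that a sum of terms $\pm z_j$ and $\pm r_iz_j$ is nonnegative, where $z_0=1$ and terms may repeat. The *size* $\sigma$ is $m$ plus the number of terms. An *$\eta$-solution at $w$* is a point of $[0,1]^m$ at which every sum is at least $-\eta$. The pencil is *feasible at $w$* if it has a $0$-solution there.

Thus integer coefficients are written in unary. An equation is a pair of inequalities.

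**Theorem 2.** *For each $k\ge2$ there is an even integer $H\ge2$ with the following property. Let*
$$\mathcal W=\{w:\ \tfrac12\le r_i\le\tfrac12+\tfrac1H\text{ for }2\le i\le k\}.$$
*From a pencil of size $\sigma$ one can compute in polynomial time a sequence $X$ and a rational $\Lambda>0$ such that:*

*(i) $F_X(w)\le\log\Lambda$ for all $w$, with equality if and only if $w\in\mathcal W$ and the pencil is feasible at $w$;*

*(ii) if $F_X(w)\ge\log\Lambda-\eta^2$ with $0\le\eta<1$, then $w$ is positive and the pencil has an $O(\sigma^3\eta)$-solution at $w$.*

We prove this in Section 4, after drawing a first consequence.

### 3.3 Expressivity

**Theorem 3.** *Let $\mathcal S$ be a finite union of sets of the form $\{w\in\mathcal W: f_1(r)\ge0,\dots,f_s(r)\ge0\}$, where the $f_j$ are integer polynomials. If $\mathcal S\neq\emptyset$, then $\mathcal S$ is the set of optimal weights of some sequence.*

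*Proof.* Give each set $c$ in the union an unknown $z_c$, and require $\sum_cz_c=1$. Equations of the form $z'=r_iz$ create an unknown equal to $z_c$ times any desired monomial in $r$. On $\mathcal W$ these values lie in $[0,1]$. We can therefore impose $z_cf(r)\ge0$ for each polynomial $f$ defining $c$. This pencil is feasible at $w\in\mathcal W$ exactly when $w\in\mathcal S$. Apply Theorem 2(i). ∎

Minimal polynomials and rational isolating intervals single out any algebraic point of $\mathcal W$. For $k=2$, choose $r_2$ to be a suitable rational multiple of the real root of $x^5-x-1$, whose Galois group is $S_5$. The resulting sequence has a unique optimal weight vector, and it cannot be expressed by radicals.

## 4 Analysis of the Construction

We first work with observations that do not overlap.

**Definition 4 (Table).** A *table* $C$ has a set of rows, a disjoint set of columns, and a list of *records* $\tau=(a_1,\dots,a_k;y)$. Here the $a_i$ are distinct rows and $y$ is a column. Every row and column occurs in a record. For a row-stochastic matrix $Q$, put
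$$p_\tau=\sum_iw_iQ(a_i,y),\qquad L_C(w,Q)=\sum_\tau\log p_\tau,\qquad F_C(w)=\max_QL_C(w,Q).$$

The function $F_C$ is additive over disjoint unions of tables.

### 4.1 Tables that compute

**Lemma 5.** *Fix $\delta>0$. From a pencil of size $\sigma$ one can compute in polynomial time a table $C$ with $N=O(\sigma)$ records such that:*

*(i) $F_C(w)\le-N\log3$, with equality if all $r_i\in(0,1]$ and the pencil is feasible at $w$;*

*(ii) if $\min_iw_i\ge\delta$ and $F_C(w)\ge-N\log3-\eta^2$ with $0\le\eta\le1$, then the pencil has an $O(\sigma^3\eta)$-solution at $w$.*

*Proof.* **A normal form.** We rewrite the pencil using variables $\xi\ge-1$ and three kinds of equations, each on distinct variables:
$$\text{(S) }\ \xi_f+\xi_g+\xi_h=0,\qquad\text{(M) }\ \xi_f+\xi_g=r_i\xi_h,\qquad\text{(C) }\ \xi_f+\xi_g=1.$$

Four variables of which every three sum to zero are all zero. With a zero variable, (C) gives the constant 1, (M) gives multiplication by $r_i$, and (S) gives negation. Two negations give a fresh copy, so distinctness is no restriction.

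If $\xi''$ is a copy of $\xi'$, then $\xi'+\xi''+\xi=0$ gives $\xi'=-\xi/2$. Two such halvings and one more equation (S) give the average of two variables. To test $\xi\ge0$, form $1-\xi$ by (C) and negate it; the result must be at least $-1$.

Add the inequalities $0\le z_j\le1$ to the pencil. For each inequality, pad its terms with zeros to a power of two, average them along a binary tree, and test the result. This takes $O(\sigma)$ equations. If all $r_i\le1$, a solution of the pencil extends to a solution with all $\xi\in[-1,1]$.

Conversely, suppose all $\xi\ge-1$, all $r_i\le1/\delta$, and the equations hold within $O(\eta)$. Each operation is then correct within $O(\eta)$. A computation path has length $O(\log\sigma)$ and contains at most one multiplication, and the other operations do not amplify errors. So each inequality holds within $O(\sigma^2\eta)$. Clipping $z$ to $[0,1]^m$ gives an $O(\sigma^3\eta)$-solution.

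**The table.** Each row will *own* a set of columns. A *link* consists of $k$ disjoint families of $\ell$ rows, one family per lag, such that the sets owned by each family partition the same $3\ell$ columns. For each of these columns $y$, the link contributes the record whose $i$th row is the owner of $y$ in the $i$th family.

A variable $f$ has three columns $f^+,f^-,f^0$. It has rows $f_1,\dots,f_k$ and $k+1$ *neutral* rows, each owning these three columns. Every ordered $k$-tuple of distinct neutral rows of $f$ forms a link.

For $i\ge2$, an *$i$-link from $\mathcal B$ to $\mathcal A$* has $\mathcal B$ at lag $i$ and $\mathcal A$ at lag 1. At each other lag $j$ it has the $j$th neutral rows of the variables involved. We add the following links.

- For each $f$ and $i\ge2$, add an $i$-link from $\{f_1\}$ to $\{f_i\}$.
- For (S), create three rows owning $\{f^+,g^+,h^+\}$, $\{f^-,g^-,h^-\}$ and $\{f^0,g^0,h^0\}$. Add a 2-link from $\{f_1,g_1,h_1\}$ to them.
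- For (M), do the same with $h_i$ in place of $h_1$.
- For (C), create two rows owning $\{f^+,g^+\}$ and $\{f^-,g^-,f^0,g^0\}$. Add a 2-link from them to $\{f_2,g_2\}$.

**Its likelihood.** Put $\Delta(a,y)=3Q(a,y)-1$ and $\zeta_\tau=3p_\tau-1=\sum_iw_i\Delta(a_i,y)$. Suppose row $a$ owns $n_a$ columns and has mass $s_a$ outside them. Then
$$\sum_{y\text{ owned by }a}\Delta(a,y)=3-n_a-3s_a.\tag{1}$$
Over one link, $\sum_\tau\zeta_\tau=-3\sum_iw_i\sum_{a\in\text{family }i}s_a$. Every row is in a link, and $\log(1+\zeta)\le\zeta-\zeta^2/18$ on $[-1,2]$. Therefore
$$L_C+N\log3\le-\tfrac1{18}\sum_\tau\zeta_\tau^2-3(\min_iw_i)\sum_as_a.$$
This gives the inequality in (i).

Under the hypotheses of (ii), an optimal $Q$ has all $\zeta_\tau$ and $s_a$ of size $O(\eta)$. Compare two neutral links that differ only at lag 1. This shows that the neutral rows of a variable agree within $O(\eta)$ on their three columns, and hence have $\Delta=O(\eta)$ there. An $i$-link thus gives
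$$\Delta(a,y)=-r_i\Delta(b,y)+O(\eta)\tag{2}$$
for the owners $a\in\mathcal A$ and $b\in\mathcal B$ of $y$.

Set $\xi_f=\Delta(f_1,f^+)\ge-1$, and apply (1) to the first row created for each equation. Up to $O(\eta)$, we obtain respectively
$$-r_2(\xi_f+\xi_g+\xi_h)=0,\qquad-r_2(\xi_f+\xi_g-r_i\xi_h)=0,\qquad\xi_f+\xi_g=1.$$
Since $r_2\ge\delta$, part (ii) follows.

For equality in (i), take a solution with all $\xi\in[-1,1]$. On their own columns, give $f_1$ the deviations $(\xi_f,-\xi_f,0)$ and give the neutral rows deviation zero. Define the other rows by (2) without the error term. All deviations lie in $[-1,1]$; those of the (C) rows coincide with those of $f_1$ and $g_1$. Identity (1) holds with $s_a=0$, so $Q$ is stochastic. Every $p_\tau$ equals $1/3$. ∎

### 4.2 From tables to sequences

We now join the records into one sequence. By making many copies of each row, we ensure that the optimal matrix spends none of that row's mass on the joints. Let $\mu(w)=w_1^2w_2\cdots w_k$.

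**Lemma 6.** *Fix $0<\delta\le1/k$. From a table $C$ with $N$ records one can compute in polynomial time a sequence $X$, an integer $M\ge1$ and a rational $\kappa>0$ such that, with $B=MN$,*
$$F_X(w)=MF_C(w)+B\log\frac{\mu(w)}{k^k}+\log\kappa\qquad\text{if }\min_iw_i\ge\delta,$$
*and $F_X(w)\le B\log(8\delta)+\log\kappa$ otherwise.*

*Proof.* **The sequence.** Choose a prime $q\ge3kN/\delta^2$ with $q=O(N)$. Identify the rows, of which there are at most $kN$, with distinct elements of $\mathbb F_q$.

For $j=(j_0,j_1)\in\mathbb F_q^2$, define the *context symbol* $a^j=(a,j_0+j_1a)$ for each row $a$, and a new *target symbol* $y^j$ for each column $y$. Each context symbol arises from exactly $q$ indices $j$. Two distinct context symbols share at most one index.

Let $M=q^4$. Take a cyclic list of $M$ indices in which every ordered pair occurs consecutively exactly once, that is, an Euler tour of the complete digraph with loops on $\mathbb F_q^2$. Each index occurs $q^2$ times. For each record in turn, run through this list and write the blocks
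$$a_k^j\ \cdots\ a_1^j\ \ y^j\ \ h.$$
Here $h$ is a fresh symbol each time, called a *guide*. Prefix the $B$ blocks by one of the target symbols and one more fresh guide. This is $X$.

If the target $z$ occurs $n_z$ times, then $q^2\le n_z\le2Nq^2$ and $\sum_zn_z=B+1$. Put $\kappa=q^{-B}\prod_zn_z^{-n_z}$.

Say that $x$ *meets* $x'$ at position $t$ if $x_t=x'$ and $x$ is among the preceding $k$ symbols. For a context symbol $x'$:

(a) a given target meets $x'$ at most $N(q+1)\le2Nq$ times;

(b) a given context symbol meets $x'$ at most $Nq^2+N(q^2+1)\le3Nq^2$ times.

To see this, consider the run of one record. A meeting inside a block determines $j$, which occurs $q^2$ times. A meeting across two blocks restricts their pair of indices to $q$ possibilities in (a) and $q^2$ in (b). The first block of the run adds at most one meeting with the block before it.

**The case $\min_iw_i\ge\delta$.** Let $Q$ be optimal for $C$. Set $P(a^j,y^j)=Q(a,y)/q$. Make the row of each target uniform on the guides that follow it. Make the row of each guide uniform on the $k$ distinct symbols that follow it; the last guide's row is irrelevant. This matrix is stochastic.

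A target position has probability $p_\tau/q$. A guide following $z$ has probability $w_1/n_z$, except that the first guide has probability $1/n_z$. The context symbol $i$ steps after a guide has probability $w_i/k$. Multiplying gives the claimed value. It remains to verify the KKT condition.

- In a guide row other than the last, the derivative is $k$ on the support and zero elsewhere.
- In the row of a target $z$, it is $n_z\ge q^2$ on the support. Elsewhere it is at most $2Nq\cdot k/\delta\le q^2$, by (a).
- In the row of $a^j$, the derivative at $y^j$ is $q^3\,\partial L_C/\partial Q(a,y)$. It vanishes at targets whose index does not give this context symbol. By optimality of $Q$, its maximum over targets is attained throughout the support. This maximum is at least $\delta q^3$, because $a$ occurs in a record and $p_\tau\le1$. At a guide the derivative is at most $2Nq^2/\delta$. At a context symbol it is at most $3kNq^2/\delta$, by (b). Both are at most $\delta q^3$.

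So $P$ is optimal.

**The case $w_i<\delta$ for some $i$.** Let $P$ be arbitrary. We apply Jensen's inequality to three groups of positions and bound the remaining probabilities by 1.

For each record and lag, $\sum_jP(a^j,y^j)\le q$. So the mean probability of a target position is at most $1/q$, and these positions contribute at most $-B\log q$.

There are at most $kNq$ context symbols. Summing over guide positions, with $z$ the preceding target,
$$\sum n_zp_t\le(B+1)+2Nq^2\cdot kNq\le2(B+1).$$
So these positions contribute at most $-\sum_zn_z\log n_z+B\log4$.

Finally, consider the $B$ positions lying $i$ steps after a guide. The guide adds at most $\delta$ to each probability. By (a) and (b), the other symbols add a total of at most
$$Nq^2\cdot2Nq+kNq\cdot3Nq^2\le4kN^2q^3\le\delta B.$$
So these positions contribute at most $B\log(2\delta)$. Adding the three bounds completes the proof. ∎

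### 4.3 A counterweight

The joints have introduced one term $\log\mu(w)$ per record. The following table has twice the opposite term, so it can cancel its own joints and as many others. Let $w^\circ=(2,1,\dots,1)/(k+1)$.

**Lemma 7.** *There is a table $D$, depending only on $k$ and having $N_0$ records, such that*
$$F_D(w)\le-N_0\log N_0-2N_0\log\mu(w)$$
*for all positive $w$, with equality in a neighborhood of $w^\circ$.*

*Proof.* Let $d=2k+3$. The rows are the words in $\{1,\dots,k\}^d$. A *pattern* is a word of length $d$ with one hole and with its other letters in $\{1,1',2,\dots,k\}$. Each of the $N_0=d(k+1)^{d-1}$ patterns gives a record with its own column. Its row $a_i$ is obtained by filling the hole with $i$ and reading $1'$ as $1$.

For a row $a$ or a pattern $\tau$, let $w^a$ or $w^\tau$ be the product of the weights of its letters. Then $w^\tau w_i=w^{a_i}$, so
$$\sum_\tau w^\tau p_\tau\le\sum_aw^a=1.$$
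Since $d-1=2(k+1)$, we also have $\prod_\tau w^\tau=\mu(w)^{2N_0}$. The bound now follows from the AM–GM inequality.

Equality holds if the incidence graph of rows and records carries a nonnegative flow with supply $w^a$ at each row and demand $1/N_0$ at each record. Indeed, dividing the flow out of $a$ by $w^a$ then gives a suitable $Q$.

At $w^\circ$, send $w_i^\circ/N_0$ from $a_i$ to its record. The demands are met. A row $a$ containing $c$ ones sends $d2^c/((k+1)N_0)=(w^\circ)^a$, as required. This flow is positive on every edge, and the graph is connected. Hence any small change in the supplies that preserves their total can be absorbed along a spanning tree. ∎

### 4.4 Proof of Theorem 2

Choose $H$ so that $\mathcal W$ lies in the neighborhood from Lemma 7, and let $\delta=1/(72k^kN_0)$. On $\mathcal W$, every weight is at least $1/(2k)\ge\delta$.

Add the inequalities defining $\mathcal W$ to the pencil, and let $C$ be the table from Lemma 5, with $N$ records. Apply Lemma 6 to the disjoint union of $N_0$ copies of $C$ and $N$ copies of $D$. Then $B=2MNN_0$. Put
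$$\Lambda=\kappa\,k^{-kB}(3N_0)^{-B/2}.$$

If some $w_i<\delta$, then $F_X(w)\le\log\Lambda-B\log3\le\log\Lambda-1$. Otherwise
$$F_X(w)-\log\Lambda=MN_0\big[F_C(w)+N\log3\big]+MN\big[F_D(w)+N_0\log N_0+2N_0\log\mu(w)\big].$$
Both brackets are nonpositive, and both vanish at feasible points of $\mathcal W$. If the left side is at least $-\eta^2$, so is the first bracket, and Lemma 5(ii) gives (ii). Taking $\eta=0$ shows that equality forces both feasibility and $w\in\mathcal W$. ∎

## 5 Learning the Parameters

### 5.1 Encoding satisfiability

The coordinates $\theta_g=H(r_g-\frac12)$, for $2\le g\le k$, identify $\mathcal W$ with the unit cube. Fix an integer $d\ge1$, and put $A=2^d$ and $\beta=2A$.

Let $\Phi$ be a CNF formula. After adding $O(1)$ variables forced to be false, it has $n=(k-1)d\ell$ variables. An assignment is then an array of digits $v_{g,i}\in\{0,\dots,A-1\}$, with $1\le i\le\ell$. Its *code* is the point of $\mathcal W$ with $\theta_g=\sum_iv_{g,i}\beta^{-i}$.

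To obtain a sharp exponent, we must read these digits while losing only an absolute constant factor of extra precision per digit.

**Lemma 8.** *For fixed $d$, one can compute from $\Phi$ in polynomial time a pencil that is feasible exactly at the codes of satisfying assignments. If it has an $\eta$-solution at some $w$ with $\eta\le(10A)^{-\ell-1}/k$, then $\Phi$ is satisfiable.*

*Proof.* For each $g$, which we drop from the notation, take unknowns $b_{iv}$ and $\pi_{iv,ju}$, where $j<i$ and $u,v$ are digits. Require
$$\sum_vb_{iv}=1,\qquad\sum_u\pi_{iv,ju}=b_{iv},\qquad\sum_v\pi_{iv,ju}=b_{ju},\tag{3}$$
$$0\le\theta b_{iv}-\sum_{j<i}\beta^{-j}\sum_uu\,\pi_{iv,ju}-\beta^{-i}v\,b_{iv}\le\tfrac12\beta^{-i}b_{iv},\tag{4}$$
$$\theta=\sum_i\beta^{-i}\sum_vv\,b_{iv}.\tag{5}$$
For each clause, require that the unknowns $b_{iv}$ (over all $g$) whose digit $v$ satisfies the clause have sum at least 1.

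To make the coefficients small integers, write $\frac12\beta^{-i}=A\beta^{-i-1}$. Then replace each sum $\sum_j\beta^{-j}c_j$ by a new unknown $h_1$, where $\beta h_j=c_j+h_{j+1}$ and the last $h$ is zero. In an $\eta$-solution, (4) and (5) then hold within $2\eta$.

Given a satisfying assignment, let $b_{iv}$ indicate its digits and put $\pi_{iv,ju}=b_{iv}b_{ju}$. All constraints hold at its code. Each $c_j$ lies in $[0,A]$, so each $h_j$ lies in $[0,1]$.

Now take an $\eta$-solution. Define digits $v_i^*$ successively: put
$$\rho_i=\beta^i\Big(\theta-\sum_{j<i}v_j^*\beta^{-j}\Big),$$
and let $v_i^*$ be a digit $v$ whose interval $I_v=[v,v+\frac12]$ is nearest to $\rho_i$. The triangle inequality gives $\mathrm{dist}(\rho_i,I_v)\ge|v-v_i^*|/4$. Set
$$e_i=\sum_v|v-v_i^*|\,b_{iv},\qquad E_i=\sum_{j\le i}\beta^{-j}e_j,\qquad\omega_{ivj}=\sum_uu\,\pi_{iv,ju}-v_j^*b_{iv}.$$
By (3), $\sum_v|\omega_{ivj}|\le e_j+2A^2\eta$. By (4),
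$$\beta^{-i}b_{iv}\,\mathrm{dist}(\rho_i,I_v)\le\sum_{j<i}\beta^{-j}|\omega_{ivj}|+2\eta.$$
Sum over $v$ and use $\sum_j\beta^{-j}\le1/A$. This gives $\beta^{-i}e_i/4\le E_{i-1}+4A\eta$, and hence
$$E_i+4A\eta\le5(E_{i-1}+4A\eta).$$
Therefore $\sum_ie_i\le\beta^\ell E_\ell\le4A(10A)^\ell\eta\le0.4/k$.

If $v^*$ violated a clause, the sum for that clause would be at most $0.4<1-\eta$. So $v^*$ satisfies $\Phi$. When $\eta=0$, every $e_i$ vanishes, and (3) and (5) show that $w$ is the code of $v^*$. ∎

### 5.2 Exact estimation

**Theorem 9.** *Fix any $k\ge2$.*

*(i) Given a sequence and a rational $\Lambda$, it is NP-hard to decide whether some LAMP of order $k$ has likelihood at least $\Lambda$.*

*(ii) There is a constant $c_k>0$ such that, unless P = NP, no polynomial-time algorithm always finds a point within distance $c_k$ of an optimal weight vector.*

*(iii) For every $n$, some sequence of length $\mathrm{poly}(n)$ has exactly $2^n$ optimal weight vectors.*

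*Proof.* Apply Theorem 2 to Lemma 8 with $d=1$. The ceiling $\Lambda$ is attained if and only if $\Phi$ is satisfiable, which proves (i). In that case the optimal weights are exactly the codes of satisfying assignments. A formula with $n$ free variables gives (iii).

For (ii), a code has $\theta_2\le1/12$ if its first variable is false and $\theta_2\ge1/4$ if it is true. These conditions define disjoint compact subsets of $\mathcal W$. Let $c_k$ be one third of their distance. If $\Phi$ is satisfiable, a point within $c_k$ of an optimum reveals the first variable of some satisfying assignment. Substitute that value, repeat, and check the final assignment. This decides satisfiability. ∎

### 5.3 Approximate estimation

**Theorem 10.** *For fixed $k\ge2$ and any $0<\epsilon\le1$, a LAMP with perplexity at most $(1+\epsilon)\mathrm{PP}_k(X)$ can be found in time $\epsilon^{-(k-1)/2}\,\mathrm{poly}(T,\log(1/\epsilon))$.*

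*Proof.* Let $(w^*,P^*)$ be optimal, and let $\gamma_{ti}$ be the fraction of $p_t$ contributed by lag $i$. Optimality of $w^*$ gives $\sum_t\gamma_{ti}=Tw_i^*$. For positive $w$, Jensen's inequality gives
$$L_X(w,P^*)-L_X(w^*,P^*)\ge\sum_{t,i}\gamma_{ti}\log\frac{w_i}{w_i^*}=-T\,\mathrm{KL}(w^*\|w).$$

Put $m=\lceil4\sqrt{k/\epsilon}\rceil$, $n_i=\lfloor m\sqrt{w_i^*}\rfloor+1$ and $z_i=n_i^2/m^2$. Let $w$ be proportional to $z$. Using $\log x\le x-1$,
$$\mathrm{KL}(w^*\|w)=\sum_iw_i^*\log\frac{w_i^*}{z_i}+\log\sum_iz_i\le\sum_i\frac{(z_i-w_i^*)^2}{z_i}\le\frac{4k}{m^2}\le\frac\epsilon4.$$

The vector $(n_i)$ has Euclidean norm between $m$ and $m+\sqrt k$, so there are $O(m^{k-1})$ candidates. For each, maximize the concave function $L_X(w,\cdot)/T$ within $\epsilon/8$ by the ellipsoid method [5], over matrices with entries at least $\epsilon/(16(T+1))$. Mixing with the uniform matrix shows that this restriction costs at most another $\epsilon/8$. The best result is within a factor $e^{\epsilon/2}\le1+\epsilon$ of optimal. ∎

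SETH [6] asserts that for every $\gamma>0$ there is a clause width for which satisfiability on $n$ variables cannot be decided in time $O(2^{(1-\gamma)n})$.

**Theorem 11.** *Assume SETH, and fix $k\ge2$ and $0<\gamma<1$. No algorithm, given $X$ and $\epsilon$, estimates $\mathrm{PP}_k(X)$ within a factor $1+\epsilon$ in time $\epsilon^{-(1-\gamma)(k-1)/2}\,\mathrm{poly}(T)$.*

*Proof.* Apply Theorem 2 to Lemma 8 with $d=\lceil8/\gamma\rceil$. Put $\eta=c\,\sigma^{-3}(10A)^{-\ell}$ for a sufficiently small constant $c>0$.

If $\Phi$ is satisfiable, then $\mathrm{PP}_k(X)=\Lambda^{-1/T}$. Otherwise Theorem 2(ii) and Lemma 8 give $\mathrm{PP}_k(X)\ge\Lambda^{-1/T}e^{\eta^2/T}$. An estimate with $\epsilon=\eta^2/(3T)$ separates the two cases.

Since $1/\epsilon\le2^{2(d+4)\ell}\mathrm{poly}(|\Phi|)$ and $n=(k-1)d\ell$, the total time would be
$$2^{(1-\gamma)(1+4/d)n}\,\mathrm{poly}(|\Phi|)\le2^{(1-\gamma/2)n}\,\mathrm{poly}(|\Phi|).$$
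This contradicts SETH. ∎

## 6 Long Histories

For fixed order, the hard instances have very small gaps in perplexity, and Theorem 10 shows that they must. The gaps become large when the order can grow.

**Theorem 12.** *For every constant $0<\epsilon<1/2$, given $X$ and $k$, it is NP-hard to distinguish*
$$\mathrm{PP}_k(X)\le\epsilon\,\mathrm{PP}_1(X)\qquad\text{from}\qquad\mathrm{PP}_k(X)\ge(1-\epsilon)\,\mathrm{PP}_1(X).$$

Since $\mathrm{PP}_1$ is obtained by counting, this rules out every constant approximation factor unless P = NP.

*Proof.* **Label Cover.** An instance is a bipartite multigraph $(U,V,E)$, with all degrees in $U$ equal, and a map $\pi_e$ from $\{0,\dots,R-1\}$ to itself for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$. For every $s>0$ there is an $R$ for which it is NP-hard to distinguish satisfiable instances from those in which at most an $s$ fraction of the edges can be satisfied [2, 13].

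We may also assume *smoothness* [7]: for each $u$ and labels $a\ne a'$, at most an $s$ fraction of the edges at $u$ have $\pi_e(a)=\pi_e(a')$. To obtain it, pass to $\lceil1/s\rceil$-tuples of left vertices and their labels. Let an edge replace one coordinate by a neighbor and act as the identity on the other coordinates.

Take $K=\lceil9/\epsilon^2\rceil$ and $s=\epsilon^2/(32K)$. Disjoint copies let us assume that $m=|U|$ is large, and $o(1)$ refers to $m\to\infty$.

**The sequence.** Choose a prime $q\in[Km,2Km]$, so that $q>3^R$. Let $d_u$, for $u\in U$, be the first $m$ primes above $4^R$, and put $k=4^R\max_ud_u$. Let $S=q^c$ be the least power of $q$ with $S\ge kq|V|$.

Identify $\{0,\dots,S-1\}$ with $\mathbb F_q^c$, and let $h$ range over the $qS$ affine maps to $\mathbb F_q$. For random $h$, the values at two distinct points are independent and uniform.

Given $u$ and $0\le t<S$, let $b_a(t)$ be the binary digit of $\lfloor t/d_u\rfloor$ with place value $4^a$, for $0\le a<R$. Put $\mathrm{root}(t)=t-d_u\sum_ab_a(t)4^a$. For each edge $e=(u,v)$ and each $h$, write a segment of length $S$ whose $t$th symbol is
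$$\Big(v,\ h(\mathrm{root}(t))+\sum_ab_a(t)3^{\pi_e(a)}\Big)\in V\times\mathbb F_q.$$
Let $X$ be the concatenation of these segments. Its length is polynomial.

Call a position *inner* if $t\ge k$ within its segment. The other positions form an $O(k/S)$ fraction, and $(k/S)\log(q|V|)=o(1)$. Their probabilities are at most 1. They can be made at least $1/(q^2|V|)$ by mixing $P$ with the uniform matrix at weight $1/q$. So, up to a factor $1+o(1)$ in optimal perplexity, only inner positions matter.

**Satisfiable instances.** Let $\lambda$ be a satisfying labeling. Take $w$ uniform on the $m$ lags $d_u4^{\lambda(u)}$. From $(v,g)$, let $P$ move to $(v,g+3^{\lambda(v)})$ with probability $1/2$, and otherwise to a uniform element of $\{v\}\times\mathbb F_q$.

Every inner position has probability at least $1/(2q)$. Those with $b_{\lambda(u)}(t)=1$ have probability at least $1/(2m)$, and they form a fraction $1/2\pm O(k/S)$. Hence
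$$\mathrm{PP}_k(X)\le(2+o(1))\sqrt{qm}\le(2\epsilon/3+o(1))\,q.\tag{6}$$

**A bound for every model.** Fix $(w,P)$ and define
$$\nu_v(y)=\frac1q\sum_gP\big((v,g),(v,g+y)\big),$$
so that $\sum_y\nu_v(y)\le1$. Fix an edge $e=(u,v)$, an inner position $t$ and a lag $i$, and average $P(x_{t-i},x_t)$ over $h$.

If the two positions have different roots, the average is at most $1/q$. Otherwise $i=d_u\sum_az_a4^a$, where $z=b(t)-b(t-i)$ is a nonzero vector in $\{-1,0,1\}^R$. The average is then $\nu_v(\sum_az_a3^{\pi_e(a)})$.

A lag has at most one such representation $(u,z)$, because the $d_u$ are distinct primes above $4^R$. Let $W_u$ be the total weight of the lags represented using $u$. Then $\sum_uW_u\le1$.

Write $|z|$ for the support size of $z$. Equality of the roots prescribes $|z|$ bits of $b(t)$. The vector $b(t)$ is uniform over a period of length at most $k\le S-k$, so this happens for at most a $2\cdot2^{-|z|}$ fraction of inner positions. Define
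$$\alpha_u=\max_{z\ne0}\ 2^{-|z|}\ \mathbb E_{e=(u,v)}\ \nu_v\Big(\sum_az_a3^{\pi_e(a)}\Big).$$
The mean of $p_t$ over inner positions belonging to $u$ is at most $1/q+2W_u\alpha_u$. Apply Jensen's inequality for each $u$, then $\log(1+x)\le\sqrt x$, and then Cauchy–Schwarz. The mean of $\log p_t$ over all inner positions is at most
$$-\log q+\mathbb E_u\sqrt{2qW_u\alpha_u}\ \le\ -\log q+\sqrt{4K\,\mathbb E_u\alpha_u}.\tag{7}$$

A first-order model has every $W_u=0$, so the left side of (7) is $-\log q$. The matrix that is uniform within each $\{v\}\times\mathbb F_q$ attains this value. Thus $\mathrm{PP}_1(X)=(1+o(1))q$ for every instance. With (6), satisfiable instances give the first alternative of the theorem.

**Instances of value at most $s$.** Let $z_u$ attain $\alpha_u$, and label $u$ by a random element of its support. For $v$, draw $y$ from $\nu_v$. Since $q>3^R$, there is at most one way to write $y=\sum_{a<R}z'_a3^a$ in $\mathbb F_q$ with $z'_a\in\{-1,0,1\}$. Label $v$ by a random element of the support of $z'$. Use an arbitrary label if any step fails.

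If $\pi_e$ is injective on the support of $z_u$, the edge $e$ is satisfied with probability at least $\nu_v(\sum_az_{u,a}3^{\pi_e(a)})/|z_u|$. These edges therefore contribute at most $s$ to $\mathbb E_u\alpha_u$. By smoothness, the other edges contribute at most $2^{-|z_u|}\binom{|z_u|}2s\le s$ to each $\alpha_u$.

Hence $\mathbb E_u\alpha_u\le2s$, and (7) gives $\mathrm{PP}_k(X)\ge(1-o(1))e^{-\epsilon/2}q$. For large $m$ this is the second alternative. ∎

## 7 Discussion

The hardness comes from sharing one matrix among the lags. In the generalized LAMP of [8] with a separate matrix for every lag, the substitution $Z_i=w_iP^{(i)}$ of [16] makes the log likelihood concave. The larger model is therefore easier to optimize.

Our sequences are constructed, and their state spaces are large. The lower bounds do not cover data sampled from a LAMP or estimators other than maximum likelihood. They are consistent with the good practical behavior of alternating optimization reported in [8].

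## 8 Conclusions

One history weight is enough to turn maximum likelihood from counting into an NP-hard problem. For each fixed order, grid search gives a provably good estimator, and under SETH its accuracy exponent is the best possible.

For growing order a gap remains. Uniform weights lose at most a factor $k$ in perplexity, since they reduce no $p_t$ by more than that factor. Theorem 12 excludes only constant factors, and the best polynomial-time ratio remains open.
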